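# Secure Source Coding with a Public Helper: Vector Gaussian Sources and Non-Degraded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two secure source coding models introduced by Kittichokechai, Chia, Oechtering, Skoglund and Weissman. In the first, an eavesdropper with side information intercepts the message of a helper. We determine the rate-distortion-leakage region for memoryless jointly Gaussian vectors under a covariance distortion constraint, in all dimensions and with no Markov assumption. This contains both the known scalar Markov case and the vector one-helper theorem of Rahman and Wagner. In the second model, the helper is a curious relay in a triangular network. For finite alphabets, when the encoder also observes the helper's side information, we determine the region for every distortion measure and every joint distribution. We also give a partial result for an encoder without side information.

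## I. INTRODUCTION

A terminal with correlated observations can reduce the rate needed to describe a source. If that terminal is public, its assistance also discloses something about the source. How much it discloses depends on what the observer already knows, and there is little reason to expect this knowledge to be a degraded copy of anyone else's.

Kittichokechai et al. [1] formulated this problem as a tradeoff between rates, distortion and leakage. Their solutions for Gaussian sources, and for relays with side information, assume Markov chains among the observations. In this work we remove that assumption from two of their problems.

### A. Overview of Problem Setting and Contribution

*1) Secure Source Coding with a Public Helper:* An encoder observes $X^n$ and a helper observes $Y^n$. An eavesdropper observes $Z^n$ and the helper's message. The inner bound of [1, Theorem 1] is shown in [1, Theorem 3] to be tight for scalar Gaussian variables with $Y-X-Z$. Theorem 1 below proves tightness for jointly Gaussian vectors with arbitrary correlation. It yields a closed form for scalars, and identifies which part of its observation the helper can use without adding to the leakage.

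*2) Secure Triangular/Cascade Source Coding with a Public Helper:* Here the helper is a relay that observes $Z^n$, and the decoder observes $Y^n$. Alphabets are finite.

- *Setting (D):* The encoder also observes $Z^n$. This case is solved in [1, Theorems 13 and 14] under $X-Z-Y$. Theorems 2 and 3 solve it for every distribution.
- *Setting (A):* The encoder observes only $X^n$, and $X-Y-Z$. General distortion is left open in [1]. Theorem 4 settles it when the helper's outgoing link is not the bottleneck.

| Problem | Result in [1] | This paper |
| --- | --- | --- |
| One-/two-sided helper, Gaussian | scalars, $Y-X-Z$ | vectors, no Markov chain |
| Setting (D), general distortion | $X-Z-Y$ | no Markov chain |
| Setting (D), broadcast encoder | $X-Z-Y$ | no Markov chain |
| Setting (A), $X-Y-Z$, general distortion | open | solved for $R_2\ge\min\{R_1,\Delta-I(X;Z)\}$ |

TABLE I. Comparison with [1]. Comparisons and theorem numbers refer to its arXiv version.

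### B. Related Work

Without secrecy, the scalar Gaussian one-helper problem was solved by Oohama [2]. After partial results by Liu and Viswanath [3], Rahman and Wagner [4] solved the vector case by source enhancement and distortion projection. They begin by replacing $Y$ with its sufficient statistic for $X$. Under a leakage constraint that replacement is no longer valid (Example 1). Ekrem and Ulukus [5] treat secure vector Gaussian compression when the main encoder's link is tapped, and Naghibi et al. [6] treat a CEO problem with secrecy.

Our Gaussian converse does not use [4]. It uses the rotation method of Lieb [7] and of Geng and Nair [8], which Courtade [9] applied to inequalities for Gaussian source coding. Independence is obtained from double Markovity [10]; see also [11]. We apply the method to the joint law of the observations and the reconstruction, and use uniqueness of the optimizer to meet all constraints with a single Gaussian test channel at each terminal.

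For the triangular network, decode-and-rebin is due to Chia, Permuter and Weissman [12]. Combining forwarding with re-encoding appears in Cuff, Su and El Gamal [13], and relays with degraded side information appear in Vasudevan, Tian and Diggavi [14]. Our converse for setting (D) adapts the auxiliary variables of Villard and Piantanida [15] and Ghourchian et al. [16]. Those papers have no relay, and our private link plays a role similar to that of the key in [16]. A related broadcast model is studied by Bross [17].

### C. Organization

Section II defines the problems, and Sections III and IV give the results for the two models. The longer converse proofs are in the appendices.

*Notation:* Logarithms are natural. We write $|K|$ for a determinant, $\preceq$ for the positive semidefinite order, $\|x\|_M^2=x^TMx$, and $[a]^+=\max\{a,0\}$. The sequence $Y^n$ without its $i$th entry is $Y^{n\setminus i}$. Throughout, $S=(X,Z)$.

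## II. PROBLEM SETTING

In both models the triples $(X_i,Y_i,Z_i)$ are i.i.d., and the encoder and helper may randomize.

### A. Secure Source Coding with One-sided/Two-sided Public Helper

Let $X,Y,Z$ be zero-mean jointly Gaussian vectors, where $Z$ may be absent. We assume that the covariance matrices $\Sigma_Y$ and $\Sigma_S$ are positive definite. This is only a normalization: redundant coordinates of each vector can be deleted, and if $Z$ determines a nonconstant linear function of $X$, then every code has infinite leakage.

The helper maps $Y^n$ to $W_2\in\mathcal W_2$. The encoder produces $W_1\in\mathcal W_1$ from $X^n$ in the *one-sided* problem, and from $(X^n,W_2)$ in the *two-sided* problem. The decoder computes $\hat X^n$ from $(W_1,W_2)$.

*Definition 1:* A tuple $(R_1,R_2,D,\Delta)$, with $D$ a symmetric matrix, is achievable if for each $\delta>0$ and all large $n$ some code satisfies $\frac1n\log|\mathcal W_j|\le R_j+\delta$ for $j=1,2$, and

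$$\frac1n\sum_{i=1}^nE[(X_i-\hat X_i)(X_i-\hat X_i)^T]\preceq D+\delta I,\qquad \frac1nI(X^n;W_2,Z^n)\le\Delta+\delta .$$

### B. Secure Triangular/Cascade Source Coding with a Public Helper

All alphabets are now finite, and $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ is arbitrary. The encoder observes $S^n$ in setting (D) and $X^n$ in setting (A). It sends $W_1$ to the helper and $W_3$ to the decoder. The helper maps $(W_1,Z^n)$ to $W_2$, and the decoder computes $\hat X^n$ from $(W_2,W_3,Y^n)$.

*Definition 2:* A tuple $(R_1,R_2,R_3,D,\Delta)\in\mathbb R_+^5$ is achievable if for each $\delta>0$ and all large $n$ some code satisfies $\frac1n\log|\mathcal W_j|\le R_j+\delta$ for $j=1,2,3$, and

$$\frac1n\sum_{i=1}^nE\,d(X_i,\hat X_i)\le D+\delta,\qquad \frac1nI(X^n;W_1,Z^n)\le\Delta+\delta .$$

The cascade network is the case $R_3=0$. In the *broadcast* (BC) variant there is no $W_3$, and the decoder receives $W_1$ instead.

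## III. SECURE SOURCE CODING WITH ONE-SIDED/TWO-SIDED PUBLIC HELPER

### A. Vector Gaussian Sources

Write $S=CY+N$, where $N\sim\mathcal N(0,\Sigma_N)$ is independent of $Y$ and $\Sigma_N$ may be singular. The first block of this equation is $X=AY+N_X$. For $K\succ0$ define

$$\begin{pmatrix}K_X&K_{XZ}\\K_{XZ}^T&K_Z\end{pmatrix}=CKC^T+\Sigma_N,\qquad K_{X|Z}=K_X-K_{XZ}K_Z^{-1}K_{XZ}^T .$$

If $K\succeq c\Sigma_Y$ with $0<c\le1$, then $CKC^T+\Sigma_N\succeq c\Sigma_S$. Hence $K_X$, $K_Z$ and $K_{X|Z}$ are positive definite and continuous in $K$. Let

$$\mathcal G=\{(K,\Gamma):K\succ0,\ 0\prec\Gamma\preceq K_X\}.$$

*Theorem 1 (vector Gaussian):* For the Gaussian model of Section II-A, with either a one-sided or a two-sided helper, $(R_1,R_2,D,\Delta)$ is achievable if and only if some $(K,\Gamma)\in\mathcal G$ satisfies $K\preceq\Sigma_Y$, $\Gamma\preceq D$, and

$$R_2\ge\frac12\log\frac{|\Sigma_Y|}{|K|},\qquad R_1\ge\frac12\log\frac{|K_X|}{|\Gamma|},\qquad \Delta\ge\frac12\log\frac{|\Sigma_X|}{|K_{X|Z}|}. \tag{1}$$

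*Remark 1:* Let $N',N''$ be independent standard Gaussian vectors, independent of the sources, and put

$$U=HY+N',\quad H^TH=K^{-1}-\Sigma_Y^{-1},\qquad V=FX+N'',\quad F^TF=\Gamma^{-1}-K_X^{-1}. \tag{2}$$

Then $K=\mathrm{Cov}(Y|U)$ and $\Gamma=\mathrm{Cov}(X|U,V)$. The bounds in (1) are $I(Y;U)$, $I(X;V|U)$ and $I(X;U,Z)$. Thus the inner bound of [1, Theorem 1] is tight with Gaussian test channels, and no time sharing is needed. Dropping the leakage constraint gives the theorem of [4].

*Proof of Theorem 1:* The converse, for the two-sided problem, is in Appendix A. Here we prove achievability for the one-sided problem.

We use the rate-distortion and Wyner-Ziv coding theorems for square-integrable vector sources [18], [19]. Their usual proofs, by quantization and joint typicality, control all entries of the error matrix at once. Fix $(K,\Gamma)$ as in the theorem.

*Helper.* For $\delta>0$, choose a quantizer $J=f(Y^\ell)$ of rate at most $\frac12\log(|\Sigma_Y|/|K|)+\delta$ such that the estimates $\hat Y_i=E[Y_i|J]$ have average error matrix $K_\delta\preceq K+\delta I$. The helper applies $f$ to consecutive blocks and sends the indices.

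The Gaussian maximum entropy bound gives $|K_\delta|\ge e^{-2\delta}|K|$, so $K_\delta\to K$ as $\delta\to0$. The time averages of $E[\hat Y_i\hat Y_i^T]$ and $E[Y_i\hat Y_i^T]$ both equal $\Sigma_Y-K_\delta$, and $N^\ell$ is independent of $(Y^\ell,J)$. The averaged second moments of $(S_i,Y_i,\hat Y_i)$ therefore converge to those of the Gaussian vector $(S,Y,\hat Y)$, where $\hat Y=E[Y|U]$.

*Encoder.* Use a Wyner-Ziv code for the i.i.d. blocks $X^\ell$, with side information $J$, test channel $V_i=FX_i+N_i''$, and reconstruction

$$\hat X_i=A\hat Y_i+\Gamma F^T(V_i-FA\hat Y_i).$$

The rate needed is

$$\frac1\ell I(X^\ell;V^\ell|J)\le\frac12\log|I+FK_XF^T|+o(1)=\frac12\log\frac{|K_X|}{|\Gamma|}+o(1).$$

Since $I-\Gamma F^TF=\Gamma K_X^{-1}$, the error matrix tends to $\Gamma K_X^{-1}\Gamma+\Gamma F^TF\Gamma=\Gamma$.

*Leakage.* Because $J-Y^\ell-S^\ell$,

$$I(X^\ell;J|Z^\ell)=I(Y^\ell;J)-I(Z^\ell;J)-I(Y^\ell;J|S^\ell). \tag{3}$$

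We bound the last two terms from below by the following observation. Let $\xi_i$ be i.i.d. nondegenerate Gaussian vectors. Suppose the averaged second moments of $(\xi_i,\zeta_i)$ converge to those of a Gaussian pair $(\xi,\zeta)$ with $I(\xi;\zeta)<\infty$. Then $\frac1\ell I(\xi^\ell;\zeta^\ell)\ge I(\xi;\zeta)-o(1)$. Indeed, if $E[\xi|\zeta]=L\zeta$, then $h(\xi^\ell|\zeta^\ell)\le\sum_ih(\xi_i-L\zeta_i)$, and the maximum entropy bound and concavity of $\log|\cdot|$ apply.

Taking $(\xi,\zeta)=(Z,\hat Y)$ gives $\frac1\ell I(Z^\ell;J)\ge I(Z;U)-o(1)$. Next let $\xi$ be $Y-E[Y|S]$, written in a basis of its support, and let $\zeta=(\hat Y,S)$. Then

$$\frac1\ell I(Y^\ell;J|S^\ell)=\frac1\ell I(\xi^\ell;J,S^\ell)\ge I(Y;U|S)-o(1).$$

So (3), divided by $\ell$, is at most

$$I(Y;U)-I(Z;U)-I(Y;U|S)+o(1)=I(X;U|Z)+o(1).$$

Leakage adds over independent blocks, so its rate is at most $I(X;U,Z)+o(1)$. A final incomplete block has negligible effect. Let $\delta\to0$. ∎

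### B. Scalar Sources and Minimum Leakage

*Corollary 1 (scalar Gaussian):* Let $X,Y,Z$ be jointly Gaussian scalars with unit variances and $|\rho_{XZ}|<1$. For $\Delta\ge I(X;Z)$, put $\theta=1-\rho_{XZ}^2-e^{-2\Delta}$ and $\kappa=\rho_{XY}-\rho_{XZ}\rho_{YZ}$. The least achievable distortion is

$$D_{\min}=e^{-2R_1}(1-\beta^*\rho_{XY}^2),\qquad \beta^*=\min\Big\{1-e^{-2R_2},\ \frac{\theta}{\kappa^2+\theta\rho_{YZ}^2}\Big\},$$

where the second entry of the minimum is omitted if $\kappa=0$.

*Proof:* For $K=1-\beta$ we have

$$K_X=1-\beta\rho_{XY}^2,\qquad K_{X|Z}=1-\rho_{XZ}^2-\frac{\beta\kappa^2}{1-\beta\rho_{YZ}^2}.$$

The first and third bounds in (1) thus say that $\beta\le\beta^*$. The second says that $\Gamma\ge e^{-2R_1}K_X$. ∎

The case $\rho_{YZ}=\rho_{XY}\rho_{XZ}$ recovers [1, Theorem 3 and Corollary 1].

*Corollary 2 (minimum leakage):* In the setting of Theorem 1, let $Y_0=BY$, where the rows of $B$ form a basis of the kernel of $\mathrm{Cov}(X,Y|Z)$. Then $(R_1,R_2,D,I(X;Z))$ is achievable if and only if $(R_1,R_2,D)$ is achievable, without a leakage constraint, by a helper that observes only $Y_0^n$.

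*Proof:* Since $Y_0-Z-X$, a message computed from $Y_0^n$ adds no leakage. Conversely, if $\Delta=I(X;Z)$, Theorem 1 gives $U$ as in (2) with $I(X;U|Z)=0$. Hence $\mathrm{Cov}(X,Y|Z)H^T=0$, so $HY$ is a linear function of $Y_0$. The same test channels are therefore available to a helper that observes only $Y_0$. ∎

*Example 1:* Let $X,N_1,N_2$ be independent standard Gaussians, $Y=(X+N_1,N_2)$, and $Z=X+N_2$. The second coordinate of $Y$ is useless for estimating $X$. If the helper discards it, Corollary 1 gives $D_{\min}=e^{-2R_1}$ at $\Delta=I(X;Z)$, as if there were no helper. If the helper keeps it, then $Y_0=X+N_1+N_2$, and Corollary 2 gives

$$D_{\min}=e^{-2R_1}\,\frac{2+e^{-2R_2}}{3}.$$

## IV. SECURE TRIANGULAR/CASCADE SOURCE CODING WITH A PUBLIC HELPER

### A. Triangular and Cascade Setting (D)

Call $(U,V,g)$ *admissible for $D$* if $(U,V)-S-Y$ and $E\,d(X,g(U,V,Y))\le D$. For such a triple write

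$$r_1=I(X;U|Z),\qquad r_2=I(S;U|Y),\qquad r_3=I(S;V|U,Y).$$

*Theorem 2 (triangular (D)):* For finite alphabets and any $P_{X,Y,Z}$, a tuple $(R_1,R_2,R_3,D,\Delta)\in\mathbb R_+^5$ is achievable in setting (D) if and only if there are an admissible $(U,V,g)$ and a number $t\ge0$ with

$$R_1\ge r_1+t,\qquad R_2\ge r_2+t,\qquad R_3\ge r_3-t,\qquad \Delta\ge I(X;Z)+r_1+t. \tag{4}$$

One may take $|\mathcal U|\le|\mathcal X||\mathcal Z|+3$ and $|\mathcal V|\le|\mathcal X||\mathcal Z|+1$.

*Remark 2:* The helper decodes and rebins $U$, and forwards a further message of rate $t$ without decoding it. The expression in [1, Theorem 13] is the case $t=0$. The expression in [1, Theorem 11] is the case of constant $Z$ and $U$.

*Proof of Theorem 2:* Draw a codebook of sequences $u^n$ at rate $I(S;U)+\epsilon$. For each of them, draw a conditional codebook of sequences $v^n$ at rate $I(S;V|U)+\epsilon$. Give each $u^n$ two independent random bin labels, of rates $r_1+2\epsilon$ and $r_2+2\epsilon$. Give each $v^n$ one label, of rate $r_3+2\epsilon$.

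The encoder selects $(u^n,v^n)$ jointly typical with $S^n$. By the covering and conditional typicality lemmas [19], with high probability such a pair exists and is also jointly typical with $(S^n,Y^n)$. The message $W_1$ consists of the first label of $u^n$ and a part of the label of $v^n$, of rate $\min\{t,r_3\}$. The remainder of that label is $W_3$.

Since $r_1=I(S;U)-I(U;Z)$, the packing lemma lets the helper recover $u^n$. It sends the second label of $u^n$, together with the part of the label of $v^n$ that it received. Since

$$r_2=I(S;U)-I(U;Y),\qquad r_3=I(S;V|U)-I(V;Y|U),$$

the decoder recovers $u^n$ and then $v^n$. Applying $g$ symbol by symbol meets the distortion constraint. Finally, every codebook satisfies $I(X^n;W_1,Z^n)\le nI(X;Z)+\log|\mathcal W_1|$. The converse is in Appendix C. ∎

*Example 2:* Let $X=(B_1,B_2)$ consist of independent fair bits and let $Z=B_1$. Let $Y$ be $B_2$ observed through a binary symmetric channel with crossover probability $p\in(0,1/2)$. Take Hamming distortion and $D=R_3=0$, and let $h_b$ denote binary entropy. The choice $U=B_1$, $V=B_2$, $t=h_b(p)$ achieves

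$$R_1=h_b(p),\qquad R_2=\Delta=\log2+h_b(p).$$

Neither strategy of [1] attains this point. Forwarding $W_2=W_1$ requires $R_1\ge H(X|Y)=\log2+h_b(p)$. With $t=0$, the conditions $r_3=0$ and $D=0$ force $H(X|U,Y)=0$. Since every $P(y|x)$ is positive, this gives $H(X|U)=0$. Then $R_1\ge\log2$ and $\Delta\ge H(X)$, so the whole source is disclosed.

*Theorem 3 (triangular (D), BC):* For finite alphabets and any $P_{X,Y,Z}$, a tuple $(R_1,R_2,D,\Delta)\in\mathbb R_+^4$ is achievable in the broadcast variant of setting (D) if and only if some admissible $(U,V,g)$ satisfies

$$R_1\ge r_1+r_3,\qquad R_1+R_2\ge r_2+r_3,\qquad \Delta\ge I(X;Z)+r_1+r_3 .$$

*Proof:* A broadcast code gives a cascade code whose helper sends $(W_1,W_2)$. Theorem 2 at rates $(R_1,R_1+R_2,0)$ forces $t\ge r_3$, which proves the converse.

For achievability, use the same codebooks, but give each $u^n$ three independent labels, of rates $r_1+2\epsilon$, $R_1-r_1-r_3$ and $R_2$. The encoder broadcasts the first two and the label of $v^n$. The helper decodes $u^n$ from the first label and sends the third. The three rates sum to at least $r_2+2\epsilon$, so the decoder succeeds. With high probability the second label is determined by the first label and $Z^n$. By Fano's inequality it adds only $o(n)$ to the leakage. ∎

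### B. Triangular and Cascade Setting (A)

Let $R_{\rm WZ}(D)$ be the Wyner-Ziv function of $X$ with side information $Y$ [19], taken to be $+\infty$ if $D$ is infeasible.

*Theorem 4 (triangular (A), partial):* For finite alphabets and $X-Y-Z$, every tuple achievable in setting (A) satisfies

$$\min\{R_1,\Delta-I(X;Z)\}\ge[R_{\rm WZ}(D)-R_3]^+. \tag{5}$$

If $R_2\ge\min\{R_1,\Delta-I(X;Z)\}$, then (5) is also sufficient.

*Proof:* For sufficiency, split a Wyner-Ziv index between the two routes and let the helper forward its part, as in [1].

For necessity, the chain $W_1-X^n-Y^n-Z^n$ gives

$$I(X^n;W_1|Z^n)\ge I(X^n;W_1|Y^n)\ge I(X^n;W_1,W_3|Y^n)-n(R_3+\delta).$$

Also $\hat X^n-(W_1,W_3,Y^n)-X^n$, so some function of $(W_1,W_3,Y^n)$ has distortion at most $D+\delta$. The Wyner-Ziv converse then gives $I(X^n;W_1,W_3|Y^n)\ge nR_{\rm WZ}(D+\delta)$. The nonnegative quantity $\frac1nI(X^n;W_1|Z^n)$ is at most the left side of (5) plus $\delta$. Let $\delta\to0$ and use right continuity of $R_{\rm WZ}$. ∎

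## V. CONCLUSION

For memoryless jointly Gaussian vectors under a covariance distortion constraint, Gaussian quantization and binning are optimal whatever the correlation with the eavesdropper. Showing the helper's message to the encoder gives no gain. In the finite-alphabet triangular network whose encoder knows the helper's side information, it is optimal to decode one layer and forward another, and both operations can be necessary.

We have not determined the region for the one-sided helper under general distortion, or for setting (A) outside the range of Theorem 4. Setting (B) of [1] is not treated here.

## APPENDIX A
## PROOF OF CONVERSE FOR THEOREM 1

The main step is the following lemma, proved in Appendix B.

*Lemma 1 (Gaussian domination):* In the model of Section III-A, suppose also that $\mathrm{Cov}(N_X)\succ0$. Let $U$ take values in a standard Borel space, with $U-Y-S$, and let $\hat X$ be square integrable. Suppose that $I(Y;U)$, $I(X;\hat X|U)$ and $I(X;U,Z)$ are finite. Then some $(K,\Gamma)\in\mathcal G$ satisfies

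$$K\preceq\Sigma_Y,\qquad \Gamma\preceq E[(X-\hat X)(X-\hat X)^T],\qquad \tfrac12\log\tfrac{|K_X|}{|\Gamma|}\le I(X;\hat X|U),$$

$$\tfrac12\log|2\pi eK|\ge h(Y|U),\qquad \tfrac12\log|2\pi eK_{X|Z}|\ge h(X|U,Z).$$

Take a two-sided code as in Definition 1. As in [1], set $U_i=(W_2,X^{i-1})$, so that $U_i-Y_i-S_i$. Since the source is i.i.d.,

$$\begin{aligned}
n(R_2+\delta)&\ge I(X^n,Y^n;W_2)\ge\sum_iI(Y_i;U_i),\\
n(R_1+\delta)&\ge I(X^n;W_1|W_2)=\sum_iI(X_i;W_1|U_i)\ge\sum_iI(X_i;\hat X_i|U_i),\\
n(\Delta+\delta)&\ge\sum_iI(X_i;W_2,Z^n,X^{i-1})\ge\sum_iI(X_i;U_i,Z_i).
\end{aligned}$$

Let $Q$ be an independent uniform time index. Put $U=(Q,U_Q)$ and $(X,Y,Z,\hat X)=(X_Q,Y_Q,Z_Q,\hat X_Q)$. Then $U-Y-S$, the error matrix is at most $D+\delta I$, and

$$I(Y;U)\le R_2+\delta,\qquad I(X;\hat X|U)\le R_1+\delta,\qquad I(X;U,Z)\le\Delta+\delta .$$

To meet the extra hypothesis of Lemma 1, let $X'=X+\sqrt\delta N_0$, where $N_0$ is standard Gaussian and independent of everything else. Then

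$$I(X';\hat X|U)\le I(X;\hat X|U),\qquad h(X'|U,Z)\ge h(X|U,Z).$$

Replacing $X$ with $X'$ adds $\delta I$ to the error matrix, to $K_X$ and to $K_{X|Z}$. Lemma 1 for $(X',Y,Z)$ therefore gives positive definite $K,\Gamma$, depending on $\delta$, with

$$K\preceq\Sigma_Y,\qquad \Gamma\preceq K_X+\delta I,\qquad \Gamma\preceq D+2\delta I,$$

$$\tfrac12\log\tfrac{|\Sigma_Y|}{|K|}\le R_2+\delta,\qquad \tfrac12\log\tfrac{|K_X+\delta I|}{|\Gamma|}\le R_1+\delta,\qquad \tfrac12\log\tfrac{|\Sigma_X|}{|K_{X|Z}+\delta I|}\le\Delta+\delta .$$

As $\delta\to0$, both matrices remain bounded. The first rate bound keeps $|K|$ away from zero, and the second then does the same for $|\Gamma|$. Any limit point lies in $\mathcal G$ and satisfies the conditions of Theorem 1. ∎

## APPENDIX B
## PROOF OF LEMMA 1

We use two classical facts.

- Relative entropy is jointly lower semicontinuous under weak convergence [20]. Hence so is mutual information.
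- (Kac-Bernstein [21].) If $\xi_1,\xi_2$ are independent real random variables, and $\xi_1+\xi_2$ is independent of $\xi_1-\xi_2$, then $\xi_1$ and $\xi_2$ are Gaussian with the same variance.

Let $\mathcal C$ be the cone of tuples $w=(\lambda_1,\lambda_2,\lambda_3,\Lambda,M)$ with $\lambda_j\ge0$ and $\Lambda,M\succeq0$. With the trace inner product on the symmetric matrix entries, $\mathcal C$ is self-dual. Define

$$v(K,\Gamma)=\Big(\tfrac12\log\tfrac{|K_X|}{|\Gamma|},\ -\tfrac12\log|2\pi eK|,\ -\tfrac12\log|2\pi eK_{X|Z}|,\ \Gamma,\ K\Big),$$

$$\tau=\Big(I(X;\hat X|U),\ -h(Y|U),\ -h(X|U,Z),\ E[(X-\hat X)(X-\hat X)^T],\ \Sigma_Y\Big).$$

We must find $(K,\Gamma)\in\mathcal G$ with $\tau-v(K,\Gamma)\in\mathcal C$.

Let $\mathcal P$ be the set of all square-integrable laws of $(Y,X,Z,\hat X)$ under which $S-CY$ is $\mathcal N(0,\Sigma_N)$ and independent of $Y$. The law of $Y$ is now arbitrary, and no Markov condition is placed on $\hat X$. For $w$ in the interior $\mathcal C^\circ$ and $P\in\mathcal P$, put

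$$G_w(P)=\lambda_1I(X;\hat X)-\lambda_2h(Y)-\lambda_3h(X|Z)+E\|X-\hat X\|_\Lambda^2+E\|Y\|_M^2 .$$

This takes values in $(-\infty,+\infty]$. Let $\varphi(w)=\inf_{\mathcal P}G_w$.

For the variables in the lemma, almost every conditional law given $U$ lies in $\mathcal P$. Averaging $G_w$ over these laws gives

$$\varphi(w)\le\langle w,\tau\rangle,\qquad w\in\mathcal C^\circ. \tag{6}$$

*Step 1: The infimum is attained.* Choose $\eta>0$ so small that $M'=M-\eta\lambda_2I-\eta\lambda_3A^TA\succ0$. Let $\gamma$ be the law with density proportional to $e^{-\eta\|x\|^2}$, in the appropriate dimension. Since $E\|X\|^2=E\|AY\|^2+E\|N_X\|^2$, the functional $G_w(P)$ differs by a constant from

$$\lambda_1I(X;\hat X)+\lambda_2D_{KL}(P_Y\|\gamma)+\lambda_3D_{KL}(P_{X,Z}\|\gamma\otimes P_Z)+E\|X-\hat X\|_\Lambda^2+E\|Y\|_{M'}^2 .$$

All five terms are nonnegative and weakly lower semicontinuous. They are finite for $Y\sim\mathcal N(0,\Sigma_Y)$ and $\hat X=0$.

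A minimizing sequence therefore has bounded second moments, and so has a weakly convergent subsequence. The limit is square integrable. The law of $S-CY$ and its independence from $Y$ pass to the limit. Thus the limit lies in $\mathcal P$ and is a minimizer.

*Step 2: Under every minimizer, $Y$ has the same Gaussian law.* Let $P_1,P_2$ be minimizers, possibly equal, and draw $(Y_j,X_j,Z_j,\hat X_j)\sim P_j$ independently. Set $Y_\pm=(Y_1\pm Y_2)/\sqrt2$, and rotate the other variables in the same way.

The rotated noises $N_+,N_-$ are independent $\mathcal N(0,\Sigma_N)$ vectors, independent of $(Y_+,Y_-)$. Hence the law $P_+$ of the plus variables lies in $\mathcal P$. For almost every $x$, so does the conditional law $P_-^x$ of the minus variables given $X_+=x$.

The rotation is orthogonal, so the chain rule gives

$$\begin{aligned}
I(X_1;\hat X_1)+I(X_2;\hat X_2)&=I(X_+,X_-;\hat X_+,\hat X_-)\\
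&\ge I(X_+;\hat X_+)+I(X_-;\hat X_-|X_+),\\
h(X_1|Z_1)+h(X_2|Z_2)&=h(X_+,X_-|Z_+,Z_-)\\
&\le h(X_+|Z_+)+h(X_-|Z_-,X_+),\\
h(Y_1)+h(Y_2)&\overset{(a)}{=}h(Y_+)+h(Y_-|Y_+,X_+)\\
&=h(Y_+)+h(Y_-|X_+)-I(Y_+;Y_-|X_+),
\end{aligned}$$

where $(a)$ uses $X_+-Y_+-Y_-$. Every entropy here is finite: each is bounded above by the second moments, and the left sides are finite. The rotation also preserves the sums of the quadratic terms. Consequently

$$\begin{aligned}
2\varphi(w)&\ge G_w(P_+)+E\,G_w(P_-^{X_+})+\lambda_2I(Y_+;Y_-|X_+)\\
&\ge2\varphi(w)+\lambda_2I(Y_+;Y_-|X_+).
\end{aligned}$$

So $Y_+-X_+-Y_-$ holds as well as $X_+-Y_+-Y_-$. For each bounded measurable $f$, these two chains give functions $f_1,f_2$ with

$$E[f(Y_-)|X_+,Y_+]=f_1(X_+)=f_2(Y_+)\quad\text{a.s.}$$

Since $\mathrm{Cov}(N_X)\succ0$, the conditional density of $X_+$ given $Y_+$ is everywhere positive. The joint law of $(X_+,Y_+)$ thus has the same null sets as the product of its marginals, which forces $f_2$ to be almost surely constant. Hence $Y_+$ and $Y_-$ are independent.

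Apply the Kac-Bernstein theorem to $u^TY_1$ and $u^TY_2$ for every vector $u$. It shows that $Y_1$ and $Y_2$ are Gaussian with a common covariance $K$. Finite entropy gives $K\succ0$. Their means vanish: if $EY=m\ne0$, subtracting $(m,Cm,Am)$ from $(Y,S,\hat X)$ lowers the last term of $G_w$ and leaves the others unchanged.

*Step 3: For each $w\in\mathcal C^\circ$,*

$$\varphi(w)=\min_{(K,\Gamma)\in\mathcal G}\langle w,v(K,\Gamma)\rangle, \tag{7}$$

*and the minimizing pair is unique.*

Given $(K,\Gamma)\in\mathcal G$, take $Y\sim\mathcal N(0,K)$. Take $\hat X$ jointly Gaussian with $X$, so that $X-\hat X$ has covariance $\Gamma$ and is independent of $\hat X$. This gives a law in $\mathcal P$ with $G_w=\langle w,v(K,\Gamma)\rangle$.

Conversely, let $P$ be a minimizer, so that $Y\sim\mathcal N(0,K)$ and $X\sim\mathcal N(0,K_X)$. Put $\Gamma=E[\mathrm{Cov}(X|\hat X)]\preceq K_X$. Then

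$$I(X;\hat X)\ge\tfrac12\log\tfrac{|K_X|}{|\Gamma|},\qquad E\|X-\hat X\|_\Lambda^2\ge\mathrm{tr}(\Lambda\Gamma).$$

In particular $\Gamma\succ0$, and $G_w(P)\ge\langle w,v(K,\Gamma)\rangle$. This proves (7).

Every minimizing pair in (7) gives a minimizer in $\mathcal P$, so Step 2 determines its $K$. For that $K$, the objective is strictly convex in $\Gamma$ on the convex set $0\prec\Gamma\preceq K_X$. The pair is therefore unique.

*Step 4: For each $w\in\mathcal C^\circ$, the sublevel sets of $\langle w,v\rangle$ in $\mathcal G$ are compact.*

The first and fourth terms of $\langle w,v\rangle$ are nonnegative. The second and third are bounded below by $-O(\log(2+\mathrm{tr}K))$. The fifth is at least a positive multiple of $\mathrm{tr}K$.

On a sublevel set, $K$ is therefore bounded, and so is $\Gamma\preceq K_X$. Each term is then bounded below, and hence each is bounded above. The second term keeps $|K|$ away from zero, and the first then keeps $|\Gamma|$ away from zero. Continuity of $v$ gives compactness.

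*Step 5: One pair works for all weights.* So far the pair depends on $w$ and need not satisfy $K\preceq\Sigma_Y$. We finish with an envelope argument of the type used by Danskin [22].

Let $\mathbf 1=(1,1,1,I,I)$, and for $\epsilon>0$ let

$$\mathcal C_\epsilon=\{w+\epsilon\mathbf 1:\ w\in\mathcal C,\ \langle w,\mathbf 1\rangle=1\}.$$

This is a compact convex subset of $\mathcal C^\circ$. The function $\psi(w)=\varphi(w)-\langle w,\tau\rangle$ is finite and concave on $\mathcal C^\circ$, hence continuous. By (6), $\psi\le0$. Let $w^*$ maximize $\psi$ over $\mathcal C_\epsilon$, and let $v^\epsilon$ be the value of $v$ at the minimizing pair for $w^*$. We claim that

$$\langle w,v^\epsilon-\tau\rangle\le0\quad\text{for all }w\in\mathcal C_\epsilon. \tag{8}$$

Fix $w\in\mathcal C_\epsilon$. For $0<s<1$ let $w_s=(1-s)w^*+sw$, and let $v_s$ be the value of $v$ at the minimizing pair for $w_s$. Then

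$$\begin{aligned}
\psi(w^*)\ge\psi(w_s)&=(1-s)\langle w^*,v_s-\tau\rangle+s\langle w,v_s-\tau\rangle\\
&\ge(1-s)\psi(w^*)+s\langle w,v_s-\tau\rangle .
\end{aligned}$$

Thus $\langle w,v_s-\tau\rangle\le\psi(w^*)\le0$. By Step 4, the minimizing pairs converge in $\mathcal G$ along some sequence $s\to0$. Since $\langle w_s,v_s\rangle=\varphi(w_s)\to\varphi(w^*)$, the limit minimizes $\langle w^*,v\rangle$. Uniqueness gives $v_s\to v^\epsilon$ along that sequence, which proves (8).

The set $\mathcal C_\epsilon$ contains a positive multiple of $\mathbf 1$, so (8) gives $\langle\mathbf 1,v^\epsilon\rangle\le\langle\mathbf 1,\tau\rangle$. By Step 4, the corresponding pairs converge along some sequence $\epsilon\to0$ to a pair $(K,\Gamma)\in\mathcal G$. Passing to the limit in (8) gives

$$\langle w,\tau-v(K,\Gamma)\rangle\ge0\quad\text{for all }w\in\mathcal C.$$

By self-duality, $\tau-v(K,\Gamma)\in\mathcal C$. ∎

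## APPENDIX C
## PROOF OF CONVERSE FOR TRIANGULAR SETTING (D)

Take a code as in Definition 2, and set

$$U_i=(W_2,Y^{i-1},Z_{i+1}^n),\qquad V_i=(W_3,X_{i+1}^n,Y_{i+1}^n).$$

Since $(W_2,W_3)-S^n-Y^n$ and the source is i.i.d., we have $(U_i,V_i)-S_i-Y_i$. Also $\hat X_i$ is a function of $(U_i,V_i,Y_i)$. With an independent uniform time index $Q$, the variables $U=(Q,U_Q)$ and $V=V_Q$ therefore give a triple that is admissible for $D+\delta$.

Define $t=\frac1nI(S^n;W_2|Y^n)-r_2$. Then $R_2+\delta\ge r_2+t$. Moreover $t\ge0$, because

$$I(S^n;W_2|Y^n)=\sum_iI(S_i;W_2,S_{i+1}^n,Y^{n\setminus i}|Y_i)\ge\sum_iI(S_i;U_i|Y_i)=nr_2 .$$

The same expansion with $(W_2,W_3)$ in place of $W_2$ gives

$$n(r_2+r_3)=I(S^n;W_2,W_3|Y^n)\le n(r_2+t)+n(R_3+\delta).$$

Hence $R_3+\delta\ge r_3-t$.

It remains to show that the same excess $t$ appears on the first link. We have

$$\begin{aligned}
I(S^n;W_2|Z^n)-I(S^n;W_2|Y^n)&\overset{(a)}{=}I(W_2;Y^n)-I(W_2;Z^n)\\
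&\overset{(b)}{=}\sum_i\big[I(W_2;Y_i|Y^{i-1},Z_{i+1}^n)-I(W_2;Z_i|Y^{i-1},Z_{i+1}^n)\big]\\
&\overset{(c)}{=}n\big[I(U;Y)-I(U;Z)\big]=n(r_1-r_2).
\end{aligned}$$

Here $(a)$ uses $W_2-S^n-(Y^n,Z^n)$. Step $(b)$ telescopes the quantities $I(W_2;Y^i,Z_{i+1}^n)$, and is a form of the Csiszár sum identity. Step $(c)$ uses the i.i.d. property.

Therefore $I(X^n;W_2|Z^n)=n(r_1+t)$. The chain $W_2-(W_1,Z^n)-X^n$ now gives $I(X^n;W_1|Z^n)\ge n(r_1+t)$, and so

$$R_1+\delta\ge r_1+t,\qquad \Delta+\delta\ge I(X;Z)+r_1+t .$$

By the support lemma [10], $|\mathcal X||\mathcal Z|+3$ values of $U$ suffice to preserve $P_S$, $r_1$, $r_2$, $r_3$ and the distortion. For each $u$, $|\mathcal X||\mathcal Z|+1$ values of $V$ suffice to preserve $P_{S|U=u}$, $H(S|V,Y,U=u)$ and the conditional distortion. These values can be relabeled within a common alphabet.

With bounded alphabets and $0\le t\le R_1+\delta$, compactness lets us take $\delta\to0$, which gives (4). ∎
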